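# An Almost Linear Time Preconditioning Technique for Incompressible Elasticity and Stokes Systems with Mixed Boundary Conditions on Quasi-Uniform Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed approximations of the equations of elasticity and Stokes, written with the symmetric gradient and discretized by a standard stable pair with discontinuous pressure. The mesh is any face-connected, shape regular, quasi-uniform mesh with $N$ elements. Its boundary faces are divided arbitrarily into a nonempty clamped part and a nonempty traction-free part. For each $\eta>0$ we give a randomized construction of preconditioners with which the Bramble–Pasciak iteration reduces the error by a factor $\theta$ in $O(N^{1+\eta}\log(2/\theta))$ arithmetic operations, setup included. The bound is independent of the shape and topology of the domain, of the division of its boundary, and of Poisson's ratio up to and including $1/2$. In particular, it involves neither Korn's constant nor the inf-sup constant of the domain.

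## 1. Introduction

This paper concerns the cost of solving the mixed finite element equations of elasticity and Stokes flow in a domain of arbitrary shape. These equations have the form

$$\begin{pmatrix}A&B^*\\ B&-\gamma\end{pmatrix}\begin{pmatrix}U\\ P\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix}.\tag{1.1}$$

Here $A$ represents the strain energy, $-B$ is the divergence, and $\gamma\ge0$ measures compressibility. Elimination of $U$ gives the pressure operator

$$S=\gamma+BA^{-1}B^*.$$

Bramble and Pasciak [3] showed how to solve (1.1) by a single conjugate gradient iteration. Suppose that $0<A-A_0\le\alpha A$ with $\alpha<1$. Row operations turn (1.1) into a system with the matrix

$$\begin{pmatrix}A_0^{-1}A&A_0^{-1}B^*\\ BA_0^{-1}(A-A_0)&\gamma+BA_0^{-1}B^*\end{pmatrix},\tag{1.2}$$

which is symmetric in the inner product defined by $\operatorname{diag}(A-A_0,I)$. By Theorem 1 of [3], it is spectrally equivalent to $\operatorname{diag}(I,S)$, with constants depending only on $\alpha$. On a fixed domain, Korn's inequality makes $A$ equivalent to a vector Laplacian, and the inf-sup condition makes $S$ equivalent to the identity. The conclusion of [3] is that elasticity and Stokes problems are no harder than scalar second-order problems.

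That argument is not uniform in the domain. Korn's constant degenerates for slender members with free surfaces, and the inf-sup constant degenerates for narrow passages with clamped walls. Scalar problems, in contrast, can be solved in nearly linear time on any shape regular mesh [2], [17]. We show that on quasi-uniform meshes the conclusion of [3] holds for every geometry and every mixture of clamped and free faces, up to a factor $N^\eta$ in the work.

To our knowledge, the best published bounds in this generality are those of nested dissection [13], [15]. These are $O(N^{3/2})$ in the plane and $O(N^2)$ in space, or about $N^{1.19}$ and $N^{1.58}$ with fast matrix multiplication. For well-shaped trusses, which correspond to the block $A$ alone, Daitch and Spielman [5] obtained about $N^{5/4}$ in the plane. Kyng, Peng, Schwieterman and Zhang [10] obtained $O(k^{1/3}N^{5/3})$ for unions of $k$ convex bodies of bounded aspect ratio in space. General trusses are as hard as general linear systems [12]. For the block $S$, weighted pressure norms have been found for slender domains [16] and periodic arrays of pillars [19]. Xin, Xie and Gong [18] treat Lipschitz domains, with bounds that depend on a Hardy constant.

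Our main task is to precondition $S$ when both kinds of degeneracy are present. They interact: the bending of thin free members can change $S$ by a power of $N$. Even an exact solver for the Stokes problem with the vector Laplacian would therefore not supply a uniform preconditioner (Section 7).

We split $S$ into a graph Laplacian and a remainder, which is the elastic energy produced by the pressure acting as a load. We then stiffen the body by a factor of about $t^2$, by penalizing changes of rotation and adding a drag that is strongest near the clamped faces. For the stiffened body the remainder is determined by about $N/t$ numbers, and the body itself can be condensed to about $N/t$ unknowns. Undoing the stiffening takes about $t$ iterations, so the total work is about $N$.

The construction uses auxiliary spaces [20], recursive Chebyshev iteration [1], and three graph algorithms [4], [7], [11]. Lemma 5 resembles the Poincaré inequality of De Giorgi, Carriero and Leaci [6], with a compliance in place of the area of the jump set. Its proof uses Maz'ya's truncation method [14].

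Section 2 states the main theorem. Section 3 develops the multilevel tools and applies them to $A$. Section 4 constructs the graph Laplacian for the pressure, and Section 5 reduces the remainder to a small number of loads. The main theorem is proved in Section 6, and Section 7 contains the example mentioned above.

## 2. The Elasticity–Stokes Problem

Let $\mathcal T$ be a conforming mesh of $N$ simplices, or of $N$ cubes, in $\mathbb R^d$, $d\ge2$. After scaling, each element is assumed to have diameter at most one and to contain a ball of radius $c_0$. The letter $x$ denotes both an element and its barycenter. We write $x\sim y$ when two elements share a face, and assume that the resulting graph is connected. Let $\Omega$ be the interior of the union of the elements.

Every boundary face is either *clamped* or *free*, and there is at least one of each kind. Let $\mathbf H$ consist of the fields in $H^1(\Omega)^d$ that vanish on the clamped faces. We write $\varepsilon(v)$ for the symmetric part of $\nabla v$, $\|\cdot\|_D$ for the $L^2$ norm on $D$, and $\|\cdot\|_{1,x}$ for the $H^1$ norm on $x$. For functions defined only on $\Omega$, the norm $\|\cdot\|_D$ is taken over $D\cap\Omega$.

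The spaces $\mathbf H_h\subset\mathbf H$ and $\Pi_h\subset L^2(\Omega)$ consist of piecewise polynomials of bounded degree and have the usual local, $L^2$-stable bases. We assume the following.

* $\mathbf H_h$ contains all piecewise linear (on cubes, multilinear) fields in $\mathbf H$, and a normal bubble for each face that is not clamped.
* $\Pi_h$ is discontinuous and contains the piecewise constants.
* If $q\in\Pi_h$ has mean zero on $x$, some $v\in\mathbf H_h$ supported in $x$ satisfies $(q,\operatorname{div}v)=\|q\|_x^2$ and $\|\nabla v\|\le C\|q\|_x$.

The Bernardi–Raugel pair and the $Q_2$–$P_1$ pair are examples [9]. Let $\gamma$ be any piecewise constant function with values in $[0,1]$. System (1.1) is the matrix form of

$$\begin{aligned}(\varepsilon(U),\varepsilon(V))-(P,\operatorname{div}V)&=F(V)&&\text{for all }V\in\mathbf H_h,\\ -(\operatorname{div}U,q)-(\gamma P,q)&=G(q)&&\text{for all }q\in\Pi_h.\end{aligned}\tag{2.1}$$

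In the normalization of [3], $\gamma=1-2\nu$, where $\nu$ is Poisson's ratio. The Stokes problem is the case $\gamma=0$.

**THEOREM 1.** *Let $\eta>0$. Under the assumptions above there is a randomized algorithm which, with probability at least $1-1/N$, produces symmetric operators $A_0^{-1}$ and $S_0^{-1}$ with*

$$\tfrac18A\le A_0\le\tfrac12A,\qquad \tfrac12S\le S_0\le16S.\tag{2.2}$$

*The construction, and each application of either operator, take at most $CN^{1+\eta}$ arithmetic operations. Consequently, for $0<\theta<1$, the error in the solution of (2.1), measured in the norm $(\|\varepsilon(V)\|^2+(Sq,q))^{1/2}$, can be reduced by the factor $\theta$ in $CN^{1+\eta}\log(2/\theta)$ operations. The constant $C$ depends only on $\eta$, $d$, $c_0$ and the element pair.*

*Remark 1.* Poisson's ratio may vary arbitrarily from element to element. A variable shear modulus or viscosity is covered by spectral equivalence, but the constants then depend on its contrast.

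*Remark 2.* Operations are counted in exact arithmetic. The constants are large, and we make no claim about practical performance. Graded meshes, continuous pressures and slip conditions are not treated.

From now on $C$ denotes a constant with the dependence stated in the theorem. We write $f\lesssim g$ for $f\le C(\log N)^Cg$, and $f\approx g$ when this holds in both directions. We may assume that $N$ is large.

Let $\mathcal T_c$ be the set of elements having a clamped face, and put

$$[w]_c^2=\sum_{x\sim y}|w_x-w_y|^2+\sum_{x\in\mathcal T_c}|w_x|^2 .$$

Define $[w]_f$ in the same way, using the elements that have a free face. The letter $\omega$ always denotes a piecewise constant field of skew matrices. Given vectors $u_x$, let $r_x(z)=u_x+\omega_x(z-x)$ and

$$E(u,\omega)=\sum_x\sum_{y\sim x}|u_y-u_x-\omega_x(y-x)|^2+\sum_{x\in\mathcal T_c}|u_x|^2+[\omega]_c^2 .\tag{2.3}$$

**LEMMA 1.** (a) *Let $v\in\mathbf H$ and let $u_x$ be its mean on $x$. For every $\omega$,*

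$$E(u,\omega)+\sum_x\|v-r_x\|_{1,x}^2\le C\|\nabla v-\omega\|^2 .$$

*For a suitable $\omega$ the right side is at most $C\|\varepsilon(v)\|^2$.*

(b) *There is a sparse linear map $(u,\omega)\mapsto v=\mathcal I(u,\omega)\in\mathbf H_h$ with $\sum_x\|v-r_x\|_{1,x}^2\le CE(u,\omega)$. The field $v$ can be made to vanish on a given set $\mathcal N$ of elements if $C\sum_{x\in\mathcal N}(|u_x|^2+|\omega_x|^2)$ is added to the bound.*

*Proof.* (a) The sum is bounded by Poincaré's inequality on each element. The trace inequality then bounds $r_x-r_y$ on a common face and $r_x$ on a clamped face. A rigid motion is controlled by its values on a face, so $E$ is bounded as well. The last assertion is Korn's inequality on a single element.

(b) Divide the elements containing a vertex into classes that are connected through faces containing that vertex. Give the vertex one nodal value for each class. This value is zero if the class meets $\mathcal T_c\cup\mathcal N$, and otherwise is the value of $r_x$ for one $x$ in the class. Classes have bounded size, so each nodal value of $v-r_x$ is controlled by a bounded number of nearby terms in the stated bound. ∎

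Let $\rho_x$ be one plus the graph distance from $x$ to $\mathcal T_c$, so that $1\le\rho_x\le N$. We regard $\rho$ as a piecewise constant function and **set $\rho=0$ outside $\Omega$**. Interpolate $\rho$ with one nodal value per class, as above, and compose with a ramp function. For $\alpha\ge0$ and $\beta\ge C$, this gives a cutoff $\chi\in W^{1,\infty}(\Omega)$, $0\le\chi\le1$, with

$$\chi=0\ \text{ where }\rho\le\alpha,\qquad\chi=1\ \text{ where }\rho>\alpha+\beta,\qquad|\nabla\chi|\le C/\beta.\tag{2.4}$$

**LEMMA 2.** *For $b\ge1$,*

$$\sum_{\rho_x\le b}|\omega_x|^2\le Cb^{d+1}[\omega]_c^2,\qquad\sum_{\rho_x\le b}|u_x|^2\le Cb^{d+3}E(u,\omega).$$

*Proof.* Join $x$ to $\mathcal T_c$ by a shortest path. Along it, $|\omega|^2$ is at most $b$ times the part of $[\omega]_c^2$ belonging to the path. Summing the differences of $u$ then bounds $|u_x|^2$ by $Cb^3$ times the part of $E$ belonging to the path. A given term occurs only for elements $x$ within Euclidean distance $Cb$ of it, and there are at most $Cb^d$ of these. ∎

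From now on $p$ denotes a piecewise constant pressure. Put

$$\mathcal S(p)=\sup_{v\in\mathbf H}\frac{(p,\operatorname{div}v)^2}{\|\varepsilon(v)\|^2}.$$

Given $v\in\mathbf H$, take $\mathcal I(u,\omega)$ from Lemma 1 and add face bubbles to restore the flux of $v$ through every face. The resulting field has strain norm at most $C\|\varepsilon(v)\|$. Hence restricting the supremum to $\mathbf H_h$ changes it by at most a constant factor. Together with the local stability assumption, this shows that if $p$ is the elementwise mean of $P\in\Pi_h$, then

$$(SP,P)\approx\mathcal S(p)+(\gamma p,p)+\|P-p\|^2.\tag{2.5}$$

## 3. The Multilevel Construction

We identify quadratic forms with their matrices. The *Schur complement* of a form onto some of its variables is its minimum over the others. A *Laplacian form* is a sum $\sum_ec_e|w_{e^+}-w_{e^-}|^2$, $c_e>0$, over the edges of a graph. The graph may have a *ground* vertex, at which $w=0$.

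We use three known results for graphs with $m\le N^C$ edges. The first two are randomized and fail with probability at most $N^{-c}$, where $c$ is any fixed number.

**(F1)** [11] For a positive definite Laplacian form, one can construct in $\lesssim m$ operations a symmetric linear operator that agrees with its inverse within factors $1\pm N^{-c}$. The operator can be applied in $\lesssim m$ operations.

**(F2)** [7, Theorem 2.2] The Schur complement of a Laplacian form onto $k$ vertices can be approximated within a factor two by a Laplacian form with $\lesssim k$ edges. This takes $\lesssim m$ operations.

**(F3)** [4] For $t\ge1$, one can delete at most $m/t$ edges of an unweighted graph, in $Cm^{1+\eta}$ operations, so that every remaining component has conductance $\gtrsim1/t$.

Fix an integer $J>2/\eta$, and put $M=N^{1/J}$ and $t_j=M^j$. Since $J$ is fixed, we may lose a power of $\log N$ at each level. Apply (F3) to the element graph with $t=t_J$, then to the resulting pieces with $t=t_{J-1}$, and so on. This gives nested partitions $\mathcal P_J,\dots,\mathcal P_1$ of $\mathcal T$ into *clusters*. Let $\mathcal P_0$ consist of single elements.

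A face between two clusters of $\mathcal P_j$ is *cut at level $j$*. There are $\lesssim N/t_j$ such faces, and hence $\lesssim N/t_j$ clusters. If $\pi_j$ denotes averaging over the clusters of $\mathcal P_j$, Cheeger's inequality gives

$$\|\omega-\pi_j\omega\|\lesssim t_j[\omega]_c.\tag{3.1}$$

Call a form *moderate* if its eigenvalues lie in $[N^{-C},N^C]$. This property is preserved by taking Schur complements and by $\approx$.

**LEMMA 3.** *Let $W\ge1$. For $j_0\le j\le J$ let $\Phi_j$ be a moderate form in $\lesssim N/t_j$ variables, whose matrix can be applied in $\lesssim WN/t_j$ operations. For $j<J$ let $\Psi_j$ be a moderate form whose variables include those of $\Phi_j$ and $\Phi_{j+1}$. Assume that*

(i) *the Schur complement $\Psi_j'$ of $\Psi_j$ onto the variables of $\Phi_j$ satisfies $\Phi_j\lesssim\Psi_j'\lesssim M^2\Phi_j$;*

(ii) *the Schur complement of $\Psi_j$ onto the variables of $\Phi_{j+1}$ is $\approx\Phi_{j+1}$;*

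(iii) *the rows of $\Psi_j$ eliminated in* (ii) *are given explicitly and have $\lesssim N/t_j$ nonzero entries, and their diagonal block is a Laplacian form.*

*Then there are symmetric operators $Y_j$, with $\frac12\Phi_j^{-1}\le Y_j\le2\Phi_j^{-1}$, that can be applied in $\lesssim WMN/t_j$ operations.*

*Proof.* The form $\Phi_J$ has $\lesssim1$ variables and is inverted directly. Suppose that $Y_{j+1}$ is given. Let $L$ and $K$ be the diagonal and off-diagonal blocks in (iii). By (ii),

$$\Psi_j(f,g)\approx L(f+L^{-1}Kg)+\Phi_{j+1}(g).$$

Let $Z$ be the approximation to $L^{-1}$ from (F1). Because $\Psi_j$ is moderate, for large $c$ we also have

$$\Psi_j(f,g)\approx Z^{-1}(f+ZKg)+Y_{j+1}^{-1}(g).$$

The inverse of the last form can be applied with one use of $Y_{j+1}$ and $\lesssim N/t_j$ further operations. By (i), its block for the variables of $\Phi_j$ preconditions $\Phi_j$ with condition number $\lesssim M^2$. A fixed Chebyshev polynomial of degree $\lesssim M$ therefore gives $Y_j$. The costs satisfy $\tau_j\lesssim M(WN/t_j+\tau_{j+1})$, and the bound follows by induction. ∎

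We apply this to forms like (2.3). Let $\bar\omega$ be a skew field that is constant on each cluster of $\mathcal P_j$. Let $u$ take values in $\mathbb R^d$ at the vertices of a graph with a ground. Consider

$$T(u,\bar\omega)=\sum_ec_e|u_{e^+}-u_{e^-}-W_e\bar\omega_{X(e)}|^2+\sum_{X\in\mathcal P_j}\Gamma_X(\bar\omega_X).$$

Here the cluster $X(e)\in\mathcal P_j$ is called the *owner* of $e$, the maps $W_e$ are linear, and the forms $\Gamma_X$ are positive semidefinite. A vertex other than the ground is *shared at level $i$* if the owners of its edges do not all lie in one cluster of $\mathcal P_i$. We call $T$ a *network of level $j$* if

* **(N1)** $T(0,\bar\omega)\lesssim\|\bar\omega\|^2$;
* **(N2)** the edges at each vertex other than the ground have at most $C$ owners, and for each $i\ge j$ there are $\lesssim N/t_i$ vertices shared at level $i$.

**THEOREM 2.** *Let $T$ be a network of level $j$ with $\lesssim N$ edges, and let $\lesssim N/t_j$ of its vertices be marked. Assume that*

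$$\widehat E(u,\omega,\bar\omega)=T(u,\bar\omega)+\|\omega-\bar\omega\|^2+t_j^2[\omega]_c^2\tag{3.2}$$

*is moderate. Consider the block of $\widehat E^{-1}$ belonging to $\bar\omega$ and the marked vertices. Given the partitions, one can construct in $\lesssim N$ operations a symmetric operator that is $\approx$ this block and can be applied in $\lesssim MN/t_j$ operations.*

*Proof.* We first show how to condense a network of level $i$ onto a set of $\lesssim N/t_i$ kept vertices that includes the shared ones. Let $L_X$ be the Laplacian form of the edges owned by $X$. Choose a linear map $\xi_X$ such that $u=\xi_X\bar\omega_X$ minimizes the sum of the terms of $T$ belonging to these edges. By orthogonality, that sum equals $L_X(u-\xi_X\bar\omega_X)$ plus a semidefinite form in $\bar\omega_X$, which we add to $\Gamma_X$.

A vertex that is not kept occurs in only one $L_X$. Minimizing over such vertices therefore replaces each $L_X$ by its Schur complement, and for this we substitute the approximation (F2). The result has $\lesssim N/t_i$ edges and is within a factor two of the Schur complement of $T$. It inherits (N2). It also inherits (N1), since its value at $u=0$ is at most $2T(0,\bar\omega)$. Computing $\xi_X$ by (F1) introduces an error $\lesssim N^{-c}(T+\|\bar\omega\|^2)$, which is negligible in a moderate form.

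For $i\ge j$ put

$$\mathcal R_i^*(\bar\omega)=\min_\omega\big(\|\omega-\bar\omega\|^2+t_i^2[\omega]_c^2\big).$$

We construct forms $\Phi_i=T_i+\mathcal R_i$, where $T_i$ is a network of level $i$ and $\mathcal R_i\gtrsim\mathcal R_i^*$ is a Laplacian form, both with $\lesssim N/t_i$ edges. To begin, condense $T$ onto the marked and shared vertices, and approximate $\mathcal R_j^*$ by (F2). Then $\Phi_j$ is equivalent to the corresponding Schur complement of $\widehat E$.

Given $\Phi_i$, introduce a field $\bar\omega'$ that is constant on the clusters of $\mathcal P_{i+1}$, and set

$$\Psi_i(u,\bar\omega,\bar\omega')=T_i(u,\bar\omega')+\|\bar\omega-\bar\omega'\|^2+M^2\mathcal R_i(\bar\omega).$$

By (N1), $|T_i(u,\bar\omega)^{1/2}-T_i(u,\bar\omega')^{1/2}|\lesssim\|\bar\omega-\bar\omega'\|$. By (3.1),

$$\|\bar\omega-\pi_{i+1}\bar\omega\|^2\lesssim M^2\mathcal R_i^*(\bar\omega)\lesssim M^2\mathcal R_i(\bar\omega).$$

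These two estimates give condition (i) of Lemma 3.

The first term of $\Psi_i$ is a network of level $i+1$. Condense it onto its shared vertices to obtain $T_{i+1}$. Eliminate $\bar\omega$ from the other two terms by (F2) to obtain $\mathcal R_{i+1}$. The triangle inequality gives $\mathcal R_{i+1}\gtrsim\mathcal R_{i+1}^*$. Conditions (ii) and (iii) hold by construction, so Lemma 3 applies with $W=1$. ∎

Take $j=0$, let $T$ be the first two sums in (2.3) with $\bar\omega$ in place of $\omega$, and mark every vertex. Then $\min_\omega\widehat E\approx E(u,\bar\omega)$, and $\widehat E$ is moderate by Lemma 2. Theorem 2 gives an operator $Y\approx E^{-1}$.

By Lemma 1, $\|\varepsilon(\mathcal I(u,\omega))\|^2\le CE(u,\omega)$, and every $v\in\mathbf H_h$ admits $(u,\omega)$ with

$$E(u,\omega)+\|v-\mathcal I(u,\omega)\|^2\le C\|\varepsilon(v)\|^2.$$

With the inverse inequality $\|\varepsilon(v)\|\le C\|v\|$, these are the hypotheses of the auxiliary space method [20]. Hence $I+\mathcal IY\mathcal I^*\approx A^{-1}$. Chebyshev iteration improves this to an approximation within a factor two, and we let $A_0^{-1}$ be four times the result. This proves the first half of (2.2), at a cost of $\lesssim MN$ operations per application.

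## 4. A Scalar Form for the Pressure

In this section we find a Laplacian form that represents

$$\mathcal S_*(p)=\sup_{v\in\mathbf H}\frac{(p,\operatorname{div}v)^2}{\|v\|_*^2},\qquad\|v\|_*^2=\|\nabla v\|^2+\|v/\rho\|^2 .$$

Let $\ell=\lceil\log_2N\rceil$ and $\Lambda=4L\ell$, where $L$ is a sufficiently large constant. For a dyadic cube $Q$ of side $s$, put $\lambda=\Lambda s$. Let $Q^*=9Q$ and $Q^{**}=11Q$ be the concentric open dilates. Let $\mathcal Q$ consist of the dyadic cubes with $1\le s\le N$ for which $Q^*$ meets $\Omega$. Each element meets $\lesssim1$ of the cubes $Q^{**}$.

Call $Q$ *deep* if $\rho>3\lambda$ on more than half of $Q^{**}$. Let $\Omega_Q$ be the union of the elements that meet $Q^*$ and have $\rho>\lambda$ if $Q$ is deep, or $\rho>4\lambda$ if it is not. Define the *compliance* of a deep cube by

$$c_Q=|Q^*\cap\{\rho\le2\lambda\}|+\sup_v\frac{\big(\int_\Omega\operatorname{div}v\big)^2}{\|\nabla v\|^2+s^{-2}\|v\|^2},\tag{4.1}$$

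where $v\in\mathbf H$ vanishes outside $\Omega_Q$. The first term includes the volume of $Q^*\setminus\Omega$. If $Q$ is not deep, put $c_Q=|Q^*|$. In both cases such fields $v$ satisfy

$$\Big(\int_\Omega\operatorname{div}v\Big)^2\le Cc_Q\big(\|\nabla v\|^2+s^{-2}\|v\|^2\big).\tag{4.2}$$

It suffices to know $c_Q$ within a constant factor, and this takes only scalar solves. Let $\phi$ run over the free faces of the elements of $\Omega_Q$, with element $x(\phi)$ and outer normal $n_\phi$. Up to constant factors, the supremum in (4.1) equals the number of these faces plus

$$\sup_u\frac{\big(\sum_\phi|\phi|\,u_{x(\phi)}\cdot n_\phi\big)^2}{\sum_{x\sim y}|u_x-u_y|^2+s^{-2}\sum_x|u_x|^2},$$

where $u$ vanishes outside $\Omega_Q$. One inequality follows by taking element means. The other follows from face bubbles and Lemma 1(b) with $\omega=0$. By (F1), all the compliances are obtained in $\lesssim N$ operations.

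Give each cube one unknown $a_Q$, and define

$$\mathcal L(p,a)=[p]_f^2+(\gamma p,p)+\sum_{Q\in\mathcal Q}\mathcal L_Q,\qquad\mathcal L_Q=\|p-a_Q\|_{\Omega_Q}^2+c_Qa_Q^2 .\tag{4.3}$$

This is a Laplacian form with $\lesssim N$ edges. It is moderate, because $\|p\|\le CN[p]_f$ and because $c_Q\ge|Q^*|$ whenever $\Omega_Q$ is empty.

**THEOREM 3.** *For every piecewise constant $p$,*

$$\min_a\mathcal L(p,a)\approx\mathcal S_*(p)+(\gamma p,p).$$

Let $v_p\in\mathbf H$ represent the functional $(p,\operatorname{div}\cdot)$ in the inner product of $\|\cdot\|_*$. Let $\sigma_Q$ be the $*$-norm of $v_p$ on $Q^{**}$, plus $N^{-2}\|p\|$. The proof of the theorem rests on a local estimate.

**LEMMA 4.** *If $Q$ is not deep, then $\|p\|_{Q^{**}\cap\{\rho>4\lambda\}}\le C\sigma_Q$. If $Q$ is deep, there is a number $a_Q$ with*

$$\|p-a_Q\|^2_{Q^{**}\cap\{\rho>\lambda\}}+a_Q^2\,|Q^{**}\cap\{\rho\le2\lambda\}|\le C\sigma_Q^2 .$$

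*Proof.* Let $0\le\chi\le1$ vanish where $\rho\le s$ and satisfy $|\nabla\chi|\le C/(Ls)$ in $\Omega$. Extend $\chi p$ by zero outside $\Omega$. For $w\in H_0^1(Q^{**})^d$, the restriction of $\chi w$ to $\Omega$ belongs to $\mathbf H$, and $\|\chi w\|_*\le C\|\nabla w\|$. Moreover,

$$(\chi p,\operatorname{div}w)=(p,\operatorname{div}(\chi w))-(p,w\cdot\nabla\chi).$$

Let $m$ be the mean of $\chi p$ over $Q^{**}$. The inf-sup inequality on the full cube gives

$$\|\chi p-m\|_{Q^{**}}\le C\sigma_Q+\frac CL\|p\|_{Q^{**}\cap\{\nabla\chi\ne0\}}.\tag{4.4}$$

If $\chi$ vanishes on at least half of $Q^{**}$, the left side controls $|m||Q|^{1/2}$, and so (4.4) also holds with $m=0$.

Let $I_0=(4\lambda,\infty)$ if $Q$ is not deep, and $I_0=(\lambda,2\lambda]$ if it is. For $i\le2\ell$, let $I_i$ be $I_0$ enlarged by $iLs$ at each finite end. The total enlargement is at most $\lambda/2$. In either case, therefore, $I_i\subset(s,\infty)$, and the set $D_i=Q^{**}\cap\{\rho\in I_i\}$ occupies at most half of $Q^{**}$.

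By (2.4) there is a cutoff equal to one where $\rho\in I_i$ and to zero where $\rho\notin I_{i+1}$. If $L$ is large, (4.4) gives

$$\|p\|_{D_i}\le C\sigma_Q+\tfrac12\|p\|_{D_{i+1}}.$$

Since $2^{-2\ell}\le N^{-2}$, it follows that $\|p\|_{D_0}\le C\sigma_Q$. This proves the first assertion.

For deep $Q$, apply (4.4) once more, with $\chi=0$ where $\rho\le\lambda$ and $\chi=1$ where $\rho>2\lambda$. Its gradient vanishes outside $D_0$, so $\|\chi p-m\|_{Q^{**}}\le C\sigma_Q$. Together with the bound on $D_0$, this gives the second assertion with $a_Q=m$. ∎

*Proof of Theorem 3.* Testing with face bubbles gives $[p]_f^2\le C\mathcal S_*(p)$. Hence $\|p\|^2\le CN^2\mathcal S_*(p)$ and $\sum_Q\sigma_Q^2\lesssim\mathcal S_*(p)$. Take $a_Q$ from Lemma 4 if $Q$ is deep, and $a_Q=0$ otherwise. For $v$ as in (4.1), both terms on the right of

$$a_Q\int_\Omega\operatorname{div}v=(p,\operatorname{div}v)-(p-a_Q,\operatorname{div}v)$$

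are bounded by $C\sigma_Q(\|\nabla v\|+\|v\|/s)$. Thus $\mathcal L_Q\le C\sigma_Q^2$, which proves one inequality.

For the other, let $\Theta_s$ be a cutoff that vanishes where $\rho\le4\Lambda s$ and equals one where $\rho>8\Lambda s$. For each $s$, take a partition of unity $\psi_Q$ subordinate to the cubes $3Q$, $Q$ of side $s$, with $|\nabla\psi_Q|\le C/s$. Every $v\in\mathbf H$ splits as

$$v=(1-\Theta_1)v+\sum_{Q\in\mathcal Q}v_Q,\qquad v_Q=\psi_Q(\Theta_s-\Theta_{2s})v .$$

The field $v_Q$ vanishes outside $\Omega_Q\cap\{4\lambda<\rho\le16\lambda\}$. Therefore

$$\sum_Q\big(\|\nabla v_Q\|^2+s^{-2}\|v_Q\|^2\big)\lesssim\|v\|_*^2 .$$

Write $p=(p-a_Q)+a_Q$ and use (4.2). For every $a$ we obtain $\sum_Q|(p,\operatorname{div}v_Q)|\lesssim\mathcal L(p,a)^{1/2}\|v\|_*$. The field $(1-\Theta_1)v$ vanishes where $\rho>8\Lambda$, so its full $H^1$ norm is $\lesssim\|v\|_*$. Elementwise integration by parts bounds its contribution by $\lesssim[p]_f\|v\|_*$. ∎

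## 5. Reduction of the Pressure to a Few Loads

The set $\Omega\cap Q^*$ need not satisfy any useful Poincaré inequality, and it may be disconnected. The next lemma shows that the failure is confined to a set whose volume is bounded by the compliance.

**LEMMA 5.** *Let $Q$ be deep, let $u\in H^1(\Omega\cap Q^*)$ be scalar, and let $m_Q$ be a median of $u$. There is a truncation $u^\flat$ of $u-m_Q$ such that*

$$\|u^\flat\|_{Q^*}\le Cs\|\nabla u\|_{Q^*},\qquad|\{u^\flat\ne u-m_Q\}|\le Cc_Q .$$

*Proof.* Write $c=c_Q$, and let $\chi$ be a cutoff that vanishes where $\rho\le\lambda$ and equals one where $\rho>2\lambda$. Let $G\in H^1(\Omega\cap Q^*)$ take values in $[0,1]$ and vanish outside a set of measure $D\le|Q^*|/2$. Put $g=\chi G$, extended by zero, and let $\bar g$ be its mean over $Q^*$.

Bogovskiĭ's operator on a cube maps mean-zero functions in $L^q$ boundedly into $W_0^{1,q}$ for every $1<q<\infty$ [8, Section III.3]. Using $q=2$ and some $q>d$, we obtain $w\in H_0^1(Q^*)^d$ with

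$$\operatorname{div}w=g-\bar g,\qquad\|\nabla w\|\le C\|g\|,\qquad\|w\|_\infty\le Cs .$$

The field $gw$ is admissible in (4.2). Since $D\le|Q^*|/2$,

$$\tfrac12\|g\|^2\le\int g(g-\bar g)=\int_\Omega\operatorname{div}(gw)-\int_\Omega w\cdot\nabla g .$$

Within $Q^*$, the gradient of $\chi$ is bounded by $C/s$ and vanishes outside a set of measure at most $c$. Hence

$$\|g\|^2\le C\sqrt c\,\big(\|g\|+s\|\nabla G\|+\sqrt c\big)+Cs\sqrt D\,\|\nabla G\|+Cc .$$

As $|\{G=1\}|\le\|g\|^2+c$, there is a constant $C_1\ge1$ with

$$|\{G=1\}|\le C_1c+C_1s\sqrt{D+c}\,\|\nabla G\|.\tag{5.1}$$

Let $f=(u-m_Q)_+$ and $D(\tau)=|\{f>\tau\}|\le|Q^*|/2$. Let $e_\tau$ be the norm of $\nabla f$ on $\{\tau<f<2\tau\}$. Let $\mathcal D$ be the set of $\tau\in2^{\mathbb Z}$ with $D(2\tau)>2C_1c$; it contains $\tau/2$ whenever it contains $\tau$. For $\tau\in\mathcal D$, apply (5.1) to $G=\min(1,(f-\tau)_+/\tau)$. This gives

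$$\tau^2D(2\tau)\le Cs\,e_\tau\,\tau\sqrt{D(\tau)} .$$

The sum $\Sigma=\sum_{\mathcal D}\tau^2D(2\tau)$ is finite because $f\in L^2$, and $\sum_{\mathcal D}\tau^2D(\tau)\le4\Sigma$. The Schwarz inequality yields $\Sigma\le Cs^2\|\nabla u\|^2$.

Put $\tau_*=4\sup\mathcal D$, with $\tau_*=0$ if $\mathcal D$ is empty and $\tau_*=\infty$ allowed. Then $D(\tau_*)\le2C_1c$ and $\|\min(f,\tau_*)\|^2\le12\Sigma$. The negative part of $u-m_Q$ is treated in the same way. ∎

Call a cube $Q\in\mathcal Q$ *tight* if $c_Q\le\delta|Q|$. The constant $\delta$ is taken so small that all exceptional sets below, whose measure is at most $Cc_Q$, have measure at most $2^{-d-3}|Q|$. Tight cubes are deep.

A tight cube of side one satisfies $Q^*\subset\Omega$, if $\delta$ is small enough. Indeed, some element meeting $Q^*$ has $\rho>2\lambda$. If $Q^*\not\subset\Omega$, a generic segment in $Q^*$ from this element to the exterior crosses at most $C$ elements before it reaches a boundary face. The last of them has $\rho>\lambda$, so that face is a free face of $\Omega_Q$. Its bubble gives $c_Q\ge1/C$.

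A unit dyadic cube in a dyadic cube $R$ is *good for $R$* if all dyadic cubes from it up to $R$, inclusive, are tight. We call $R$ *solid* if the good unit cubes fill at least half of it. Its *core* $K_R$ is then the union of the elements that meet the interior of a good unit cube. Note that $K_R\subset3R$.

**LEMMA 6.** (a) *If $R$ is solid and $u\in H^1(\Omega\cap R^*)$, then $\|u-m_R\|_{K_R}\le Cs\|\nabla u\|_{R^*}$.*

(b) *If $R\in\mathcal Q$ is not solid, then $|R|a_R^2\le C\sum_{Q\subset R}\mathcal L_Q$ for all $(p,a)$.*

*Proof.* (a) Suppose that $Q$ and its parent $Q'$ are tight. On at least half of $Q$, neither truncation of Lemma 5 changes $u$. There $m_Q-m_{Q'}$ is the difference of the two truncations, so

$$|Q|^{1/2}|m_Q-m_{Q'}|\le Cs_Q\|\nabla u\|_{Q'^*}.$$

For a tight unit cube $Q$, the ordinary Poincaré inequality bounds $\|u-m_Q\|_{Q^*}$. Now telescope from the good unit cubes up to $R$. The cubes of side $2^i$ contribute at most $C2^i\|\nabla u\|_{R^*}$ to the norm, and the sum over $i$ is geometric.

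(b) This is immediate if $R$ is not tight. Otherwise more than half of $R$ is covered by disjoint proper dyadic subcubes $Q$ that are not tight. The part of $R$ where $\rho\le2\lambda_R$ has measure at most $c_R$. The rest of such a $Q$, call it $D$, is contained in $\Omega_Q\cap\Omega_R$, because $4\lambda_Q\le2\lambda_R$. Hence

$$|D|a_R^2\le3\big(\|p-a_R\|_D^2+\|p-a_Q\|_D^2+\delta^{-1}c_Qa_Q^2\big).$$

Summing over $Q$ proves (b). ∎

Now fix a level $j\ge1$, and put

$$t=t_j,\qquad b=t^{2/(d+1)},\qquad\mathbf H_t=\{v\in\mathbf H:\ v=0\text{ where }\rho\le b\}.$$

Let $b'$ be the largest power of two with $4\Lambda b'\le b$. Since $N$ is large, $b'\ge1$. Consider the dyadic cubes $R$ of side between $1$ and $b'$ that either have side one or are such that $R^*$ meets no face cut at level $j$. Let $\mathcal W_j$ consist of the maximal ones. They tile $\mathbb R^d$.

Call $R,R'\in\mathcal W_j$ *neighbors* if the open box $O=3R\cap3R'$ is not empty. Their sides then differ by at most a factor two. Otherwise the ninefold dilate of the parent of the smaller cube would lie in that of the larger cube, contradicting maximality. In particular $|O|\ge2^{-d}|R|$.

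There are $\lesssim N/b^d\le N/t$ solid cubes of side $b'$, since half of each lies in $\Omega$. Every smaller cube in $\mathcal W_j$ has a parent whose dilate meets a cut face. Therefore

$$\#\{R\in\mathcal W_j:\ R\text{ is solid}\}\lesssim N/t_j.\tag{5.2}$$

Let $\varphi_R$ be the product of one-dimensional piecewise linear functions that equals one on $R$ and vanishes outside $3R$. Enumerate $\mathcal W_j$ and put $\psi_R=\varphi_R\prod_{R'<R}(1-\varphi_{R'})$. This is a piecewise polynomial partition of unity with $|\nabla\psi_R|\le C/s$. The fields

$$g_{RR'}=\psi_{R'}\nabla\psi_R-\psi_R\nabla\psi_{R'}$$

are antisymmetric in $R,R'$, are supported in $\overline O$, and satisfy $\sum_{R'}g_{RR'}=\nabla\psi_R$.

Put $\tilde a_R=a_R$ if $R$ is solid and $\tilde a_R=0$ otherwise. List once each pair of neighbors that contains a solid cube, naming its members so that $R$ is solid. Call the pair *active* if $\rho>b$ on at least half of $O$. Given a rigid motion $r_R$ for each solid $R\in\mathcal W_j$, define

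$$F_j(a;r)=-\sum_{\text{active pairs}}(\tilde a_R-\tilde a_{R'})\int_{\mathbb R^d}g_{RR'}\cdot r_R.\tag{5.3}$$

By (5.2), this bilinear form has $\lesssim N/t_j$ coefficients, each computable in $C$ operations.

**THEOREM 4.** *Let $v\in\mathbf H_t$, let $\bar\omega$ be constant on the clusters of $\mathcal P_j$, and let the $r_R$ be any rigid motions. Put*

$$e^2=\|\nabla v-\bar\omega\|^2+\sum_{R\in\mathcal W_j\ \mathrm{solid}}s^{-2}\|v-r_R\|_{K_R}^2 .$$

*Then, for all $(p,a)$,*

$$|(p,\operatorname{div}v)-F_j(a;r)|\lesssim\mathcal L(p,a)^{1/2}\,e.$$

*Proof.* Extend $v$ by zero. For solid $R$ put $e_R=\|\nabla v-\bar\omega\|_{\Omega\cap R^*}+s^{-1}\|v-r_R\|_{K_R}$, so that $\sum e_R^2\lesssim e^2$. We shall repeatedly use the following fact: the norm of an affine function on $R^*$ is at most $C$ times its norm on any subset of measure at least $2^{-d-2}|R|$.

Since $4\Lambda b'\le b$, the set $3R\cap\{\rho>b\}$ lies in $\Omega_R$. By Lemma 6(b),

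$$\sum_{R\in\mathcal W_j}\|p-\tilde a_R\|^2_{3R\cap\{\rho>b\}}\le C\mathcal L.\tag{5.4}$$

Since $\bar\omega$ is skew, $\|\operatorname{div}v\|\le Ce$. We may therefore replace $(p,\operatorname{div}v)$ by $\sum_R\tilde a_R\int_\Omega\psi_R\operatorname{div}v$.

We claim that for each solid $R$ there is a field $v_R$ on the full cube $R^*$ such that

$$|\{v_R\ne v\}|\le Cc_R,\qquad\|v_R-r_R\|_{R^*}\le Cse_R,\tag{5.5}$$

$$\Big|\int_\Omega\psi_R\operatorname{div}v+\int_{R^*}\nabla\psi_R\cdot v_R\Big|\le C\sqrt{c_R}\,e_R.\tag{5.6}$$

It is enough to prove this with some rigid motion $r'$ in place of $r_R$. Indeed, $v_R=v$ on a subset of $K_R$ of measure at least $|R|/4$. The norm of $r'-r_R$ is at most $Cse_R$ on that subset, and hence on $R^*$.

If $s=1$, then $R^*\subset\Omega$. We take $v_R=v$ and use Korn's inequality on the cube.

If $s>1$, no cut face meets $R^*$. Thus $\bar\omega$ has zero gradient in $\Omega\cap R^*$. By Lemma 5 it equals a constant skew matrix $\omega'$ outside a set of measure $Cc_R$. The field $y(z)=v(z)-\bar\omega(z)z$ belongs to $H^1(\Omega\cap R^*)$, with $\nabla y=\nabla v-\bar\omega$ and $\operatorname{div}y=\operatorname{div}v$. Apply Lemma 5 to its components, obtaining a vector $m$ and a field $y^\flat$. Extend $y^\flat$ by zero and set

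$$r'(z)=m+\omega'z,\qquad v_R=r'+y^\flat .$$

Then (5.5) holds with $r'$.

Let $\chi$ be the cutoff from the proof of Lemma 5. By (4.2), $|\int_\Omega\operatorname{div}(\psi_R\chi y^\flat)|\le C\sqrt{c_R}\,e_R$. Outside a subset of $R^*$ of measure $Cc_R$ we have $\chi=1$ and $\nabla y^\flat=\nabla y$. By the Schwarz inequality, we may replace $\chi$ by one and $\operatorname{div}y^\flat$ by $\operatorname{div}v$ with an error at most $C\sqrt{c_R}\,e_R$. Finally, $\int_{R^*}\nabla\psi_R\cdot r'=0$ because $r'$ is divergence free. This proves (5.6).

By (5.6), it remains to compare $-\sum_R\tilde a_R\int\nabla\psi_R\cdot v_R$ with $F_j$. Apart from the sign, a listed pair contributes

$$(\tilde a_R-\tilde a_{R'})\int g_{RR'}\cdot v_R+\tilde a_{R'}\int g_{RR'}\cdot(v_R-v_{R'}),\tag{5.7}$$

where the second term is absent unless $R'$ is solid.

Suppose that $R'$ is solid. Then $\Omega_R\cap\Omega_{R'}$ covers at least half of $O$, so $|R|(a_R-a_{R'})^2\le C(\mathcal L_R+\mathcal L_{R'})$. It follows that

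$$(c_R+c_{R'})(a_R^2+a_{R'}^2)\le C(\mathcal L_R+\mathcal L_{R'}).\tag{5.8}$$

By (5.5), $v_R=v_{R'}$ on $O$ outside a set of measure $C(c_R+c_{R'})\le|O|/2$. The fact about affine functions bounds $\|r_R-r_{R'}\|_O$, and hence $\|v_R-v_{R'}\|_O$, by $Cs(e_R+e_{R'})$. The second term of (5.7) is therefore at most

$$C|a_{R'}|\sqrt{c_R+c_{R'}}\,(e_R+e_{R'}).$$

By (5.8) these terms sum to $\lesssim\mathcal L^{1/2}e$.

For the first term, let $m_O=|O\cap\{\rho>b\}|$. From (5.4),

$$\sum_{\text{pairs}}m_O(\tilde a_R-\tilde a_{R'})^2\le C\mathcal L.\tag{5.9}$$

If the pair is active, then $|R|\le Cm_O$. Replacing $v_R$ by $r_R$ changes the term by at most $C|\tilde a_R-\tilde a_{R'}|\sqrt{m_O}\,e_R$.

If the pair is not active, then $v_R$ vanishes on $O$ outside a set of measure $m_O+Cc_R\le3|O|/4$. By (5.5) and the fact about affine functions, $\|v_R\|_O\le Cse_R$. The whole term is then at most $C|\tilde a_R-\tilde a_{R'}|\sqrt{m_O+c_R}\,e_R$.

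Summing these errors by means of (5.8), (5.9) and $c_Ra_R^2\le\mathcal L_R$ proves the theorem. ∎

## 6. The Pressure Preconditioner

For $t\ge1$ define the drag coefficient $\mu_t=\min(\rho^{-2},\,t^2\rho^{-d-3})$ on $\Omega$, and put

$$\mathcal E_t(v)=\min_\omega\Big(\|\nabla v-\omega\|^2+t^2[\omega]_c^2\Big)+\int_\Omega\mu_t|v|^2,\qquad\mathcal S_t(p)=\sup_{v\in\mathbf H}\frac{(p,\operatorname{div}v)^2}{\mathcal E_t(v)}.$$

Clearly $\|\varepsilon(v)\|^2\le\mathcal E_t(v)\le\|v\|_*^2$ and $\mathcal E_t\le\mathcal E_{Mt}\le M^2\mathcal E_t$. Lemma 1(a), with Lemma 2 summed over dyadic ranges of $\rho$, gives $\mathcal E_1(v)\lesssim\|\varepsilon(v)\|^2$. Thus

$$\mathcal S_1\approx\mathcal S\gtrsim\mathcal S_*,\qquad M^{-2}\mathcal S_{t_j}\le\mathcal S_{t_{j+1}}\le\mathcal S_{t_j}.\tag{6.1}$$

Fix $j\ge1$ and keep the notation of Section 5. For each solid $R\in\mathcal W_j$, choose a cluster $X(R)\in\mathcal P_j$ containing an element of $K_R$. If $s>1$, then $K_R\subset X(R)$, by Lemma 6(a) applied to the indicator function of $X(R)$. If $s=1$, then $R^*\subset\Omega$, so the elements meeting $R^*$ are joined by paths of bounded length. Consequently, for $\bar\omega$ constant on clusters and any $\omega$,

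$$\sum_{R\text{ solid},\ s=1}\|\bar\omega-\bar\omega_{X(R)}\|_{R^*}^2\le C[\bar\omega]_c^2\le C\big(\|\omega-\bar\omega\|^2+[\omega]_c^2\big).\tag{6.2}$$

We now define a network. It has a vertex $u_x$ for each element with $\rho_x>b$; the other elements are identified with the ground. It also has a marked vertex $u_R$ for each solid $R\in\mathcal W_j$. With $z_R$ the center of $R$, put

$$r_R(z)=u_R+\bar\omega_{X(R)}(z-z_R),$$

$$T(u,\bar\omega)=\sum_x\sum_{y\sim x}|u_y-u_x-\bar\omega_x(y-x)|^2+\sum_x\mu_t(x)|u_x|^2+\sum_{R\text{ solid}}s^{-2}\sum_{x\subset K_R}|u_x-r_R(x)|^2 .$$

The edges in the first two sums are owned by the cluster of $x$, and those in the last sum by $X(R)$.

Each element lies in at most $C$ cores, and $|x-z_R|\le Cs$ in $K_R$. This gives (N1). A vertex shared at level $i$ is an element within bounded graph distance of a face cut at level $i$. This gives (N2). Let $\widehat E_j$ be the form (3.2) for this network. It dominates $E(u,\omega)/C$, so it is moderate by Lemma 2. Define

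$$\mathcal G_j(a)=\sup_{u,\omega,\bar\omega}\frac{F_j(a;r)^2}{\widehat E_j(u,\omega,\bar\omega)} .$$

**THEOREM 5.** *For $1\le j\le J$ and all $(p,a)$,*

$$\mathcal L(p,a)+\mathcal S_{t_j}(p)\approx\mathcal L(p,a)+\mathcal G_j(a).$$

*Remark 3.* The form $\mathcal G_j$ involves only the $\lesssim N/t_j$ unknowns of the solid cubes in $\mathcal W_j$. Every other pressure unknown occurs only in the Laplacian form $\mathcal L$, and can therefore be eliminated by (F1) and (F2).

*Proof.* Let $\mathcal S_t^0\le\mathcal S_t$ be defined like $\mathcal S_t$, with $\mathbf H_t$ in place of $\mathbf H$. We first show that

$$\mathcal S_t\lesssim\mathcal L+\mathcal S_t^0.\tag{6.3}$$

Let $v\in\mathbf H$, and let $\omega$ attain the minimum in $\mathcal E_t(v)$. Since $b^{d+1}=t^2$, Lemma 2 gives $\|\omega\|^2_{\{\rho\le2b\}}\le Ct^2[\omega]_c^2$. For the same reason, $\rho^{-2}\le C\mu_t$ where $\rho\le2b$. Let $\Theta$ be a cutoff that vanishes where $\rho\le b$ and equals one where $\rho>2b$. Then

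$$\|(1-\Theta)v\|_*^2\le C\mathcal E_t(v),\qquad\text{and hence}\qquad\mathcal E_t(\Theta v)\le C\mathcal E_t(v).$$

As $\Theta v\in\mathbf H_t$, (6.3) follows from Theorem 3.

Next let $v\in\mathbf H_t$, again with the minimizing $\omega$. Put $\bar\omega=\pi_j\omega$, and let $u_x$ be the element means of $v$. By (3.1), $\|\omega-\bar\omega\|^2$ and $\|\nabla v-\bar\omega\|^2$ are $\lesssim\mathcal E_t(v)$. We can choose the vectors $u_R$ so that

$$\sum_{R\text{ solid}}s^{-2}\|v-r_R\|_{K_R}^2\lesssim\mathcal E_t(v).$$

For $s>1$ this is Lemma 6(a), applied to $v(z)-\bar\omega(z)z$. For $s=1$ it follows from Poincaré's inequality on $R^*$ and (6.2). Together with Lemma 1(a), these bounds give $\widehat E_j+e^2\lesssim\mathcal E_t(v)$. Theorem 4 now shows that $\mathcal S_t^0(p)\lesssim\mathcal L(p,a)+\mathcal G_j(a)$.

Conversely, let $(u,\omega,\bar\omega)$ be given. Apply Lemma 1(b) with $\mathcal N=\{x:\rho_x\le b\}$. On these elements $u_x=0$, and $\sum_{\mathcal N}|\omega_x|^2\le Ct^2[\omega]_c^2$. We obtain $v\in\mathbf H_t$ with

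$$\sum_x\|v-r_x\|_{1,x}^2\le C\widehat E_j .$$

Lemma 2 also gives $\sum_x\mu_t(x)|\omega_x|^2\le Ct^2[\omega]_c^2$. Hence $\mathcal E_t(v)+\|\nabla v-\bar\omega\|^2\le C\widehat E_j$. For $x\subset K_R$,

$$\|v-r_R\|_x\le C\big(\|v-r_x\|_x+|u_x-r_R(x)|+|\omega_x-\bar\omega_{X(R)}|\big).$$

With (6.2), this yields $e^2\lesssim\widehat E_j$. Theorem 4 then gives $\mathcal G_j(a)\lesssim\mathcal L(p,a)+\mathcal S_t(p)$. ∎

*Proof of Theorem 1.* The operator $A_0^{-1}$ was constructed in Section 3. Put $\widetilde{\mathcal G}_0(p)=(BA_0^{-1}B^*p,p)$, so that $\widetilde{\mathcal G}_0\approx\mathcal S_1$. For $j\ge1$, the functional $F_j(a;\cdot)$ involves only $\bar\omega$ and the marked vertices. Composing its sparse matrix with the operator of Theorem 2 gives a form $\widetilde{\mathcal G}_j\approx\mathcal G_j$. For every $j\ge0$, the matrix of $\widetilde{\mathcal G}_j$ can be applied in $\lesssim MN/t_j$ operations.

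Let $\mathcal V_0$ consist of all the variables $(p,a)$. For $j\ge1$, let $\mathcal V_j$ consist of the $a_R$ for which $R$ is a solid cube of some $\mathcal W_i$ with $i\ge j$. These sets are nested, and $\#\mathcal V_j\lesssim N/t_j$ by (5.2). Put $\mathcal L^{(0)}=\mathcal L$, and let $\mathcal L^{(j+1)}$ be the approximation (F2) to the Schur complement of $\mathcal L^{(j)}$ onto $\mathcal V_{j+1}$. On $\mathcal V_j$ define

$$\Phi_j=t_j^2\big(\mathcal L^{(j)}+\widetilde{\mathcal G}_j\big),\qquad\Psi_j=t_{j+1}^2\big(\mathcal L^{(j)}+\widetilde{\mathcal G}_{j+1}\big).$$

By Theorem 5, these are equivalent to the Schur complements onto $\mathcal V_j$ of $t_j^2(\mathcal L+\mathcal S_{t_j})$ and $t_{j+1}^2(\mathcal L+\mathcal S_{t_{j+1}})$, respectively. Thus (6.1) gives condition (i) of Lemma 3. Conditions (ii) and (iii) hold because $\widetilde{\mathcal G}_{j+1}$ involves only $\mathcal V_{j+1}$. All these forms are moderate, since $\mathcal L$ is moderate and $\mathcal S_t(p)\le d\|p\|^2$.

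Lemma 3, with $W=M$, therefore gives an operator $Y_0\approx\Phi_0^{-1}$ that costs $\lesssim M^2N$ operations. By Theorem 3 and (6.1),

$$\min_a\Phi_0(p,a)\approx\mathcal S(p)+(\gamma p,p).$$

Take the block of $Y_0$ belonging to $p$, and the identity on the pressures with elementwise mean zero. By (2.5), the resulting operator is $\approx S^{-1}$. Use it in $\lesssim1$ Chebyshev steps to approximate the inverse of $\gamma+BA_0^{-1}B^*$ within a factor two, and call the result $S_0^{-1}$. Since $S\le\gamma+BA_0^{-1}B^*\le8S$, this proves the second half of (2.2).

An application costs $\lesssim N^{1+2/J}$ operations, which is at most $CN^{1+\eta}$. In the setup, the partitions cost $CN^{1+\eta}$. The function $\rho$ is found by breadth-first search. The cubes, compliances, cores and networks are found in $\lesssim N$ operations from the lists of elements meeting each $Q^{**}$. There are $\lesssim N$ calls of (F1) and (F2), so the total probability of failure can be made smaller than $1/N$.

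Finally, apply the conjugate gradient method to (1.2) in the inner product defined by $\operatorname{diag}(A-A_0,I)$, with the preconditioner $\operatorname{diag}(I,S_0^{-1})$. By (2.2) and Theorem 1 of [3], with $\alpha=7/8$, the condition number is bounded by an absolute constant. The energy norm of the iteration is equivalent, with absolute constants, to the norm in the statement. As observed in Remark 7 of [3], the action of $A_0$ itself is never needed. Thus $O(\log(2/\theta))$ steps suffice. ∎

## 7. An Example

We show that the strain energy in $\mathcal S$ cannot be replaced by the Dirichlet integral, even in the plane. Let $n$ be large and even. Take the square $(-n^4,n^4)^2$, meshed by unit squares and clamped on its boundary, and remove the slit $[-n^4/2,n^4/2]\times[0,3]$. In the middle of each stretch of length $2n$ of the slit, put back a ligament consisting of

$$[i,i+1]\times[2,3],\qquad[i,i+n]\times[1,2],\qquad[i+n-1,i+n]\times[0,1].$$

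All the new faces are free, and $N$ is comparable to $n^8$.

There are at most $Cn^3$ holes, each bordered by a face-connected ring of at most $Cn$ elements. A constant field has zero flux into a hole. After subtracting one, we find that the flux of $v\in\mathbf H$ into a hole is at most $Cn^{3/2}$ times the norm of $\nabla v$ on its ring. Hence

$$\sup_{v\in\mathbf H}\frac{(1,\operatorname{div}v)^2}{\|\nabla v\|^2}\le Cn^6.\tag{7.1}$$

Now let $g(z)=g_0(z/n^4)$, where $g_0\ge0$ is smooth, is supported in $(-1/2,1/2)^2$, and equals one near the origin. Put $v=(0,g)$ above the slit and in the upper square of each ligament. In each horizontal beam put

$$v=\big(-(z_2-\tfrac32)\,\zeta'(z_1)\,g,\ \ \zeta(z_1)\,g\big),$$

where $\zeta$ equals one on the first square of the beam, vanishes on the last, and satisfies $|\zeta''|\le Cn^{-2}$. Put $v=0$ elsewhere.

Then $v\in\mathbf H$. Its strain is at most $Cn^{-2}$ in the beams, whose total area is at most $n^4$, and at most $Cn^{-4}$ elsewhere. Thus $\|\varepsilon(v)\|\le C$. The integral of $\operatorname{div}v$ over the region above the slit has magnitude at least $n^4/C$, while the ligaments contribute at most $Cn^2$. Therefore

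$$\mathcal S(1)\ge n^8/C.\tag{7.2}$$

For a pressure supported on one element, both forms are of order one. By (7.1) and (7.2), the pressure operators of the symmetric gradient and of the vector Laplacian thus have relative condition number at least $N^{1/4}/C$ when $\gamma=0$. Theorem 1 applies to these meshes as to all others, because the forms $\mathcal G_j$ retain the bending of the ligaments.
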